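# Hartley Constants and the Euler Characteristic in Nonconvex Vector Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Hartley constant bounds the ratio of gains to losses at a properly efficient point. This paper determines how small a local Hartley constant can be guaranteed in a smooth nonconvex problem with $s$ objectives. The feasible set is assumed compact, connected, of dimension $k\geqslant1$, and defined by smooth constraints satisfying the Mangasarian–Fromovitz condition. We take $s\geqslant 2k$ and objective maps which are immersions, as is then generic. For every nontrivial closed convex pointed ordering cone, the best bound depends on the feasible set only through $k$ and the vanishing or nonvanishing of its Euler characteristic. For the Pareto cone it is $\sqrt{k}$ if the Euler characteristic is nonzero and $\sqrt{s-1}$ if it is zero. In the first case the bound is at most $k$ for every cone, and for acute cones we give a sharp estimate in terms of the angular diameter.

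**Key words:** Euler characteristic, Hartley constant, Near invexity, Nonconvex program, Proper efficiency, Vector optimization

## 1. Introduction

Geoffrion [3] called an efficient point proper when the ratios of gains to losses are bounded by a constant, and Hartley [8] extended this idea to general ordering cones. The size of the constant is used in [14] to rank efficient points, and it is prescribed in advance in [15]. The classical way to obtain a point with a known constant is to minimize a weighted sum. With $s$ objectives and equal weights this gives the Geoffrion constant $s-1$ (see [3]). For $s\geqslant3$ the directions violating a given Geoffrion bound form a nonconvex cone [16, Lemma 5]. Lee, Kim and Sach [9] characterized Hartley proper efficiency without convexity, introduced near invexity, and estimated the infimum of the Hartley constants at a given point [9, Corollary 2.2]. Their estimate suggests a question which we have not found in the literature. How small can this infimum be made in a nonconvex program by choosing the point, and must it grow with the number of objectives?

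In this paper we show that, for local solutions, the answer is decided by the topology of the feasible set $Q$. Section 2 associates numbers $\kappa_1(D)\leqslant\kappa_2(D)\leqslant\cdots$ with the ordering cone $D$ and estimates them sharply. Let $Q$ be compact, connected, $k$-dimensional and given by smooth constraints satisfying the constraint qualification of [9], and let $s\geqslant2k$. Theorem 5.1 states that the best local bound valid for all immersive objective maps is $\kappa_k(D)$ if the Euler characteristic $\chi(Q)$ is nonzero, and $\kappa_{s-1}(D)$ if $\chi(Q)=0$. For the Pareto cone, for example, the bound is $\sqrt2$ on a disc or a two-dimensional sphere, however large $s\geqslant 4$ may be, and it is $\sqrt{s-1}$ on an annulus or a torus. The distinction disappears for global constants and, when $k\geqslant2$, if singular objective maps are admitted (Theorem 5.2). For the Pareto cone and $\chi(Q)\neq0$, near invexity restores the bound $\sqrt k$ globally, even for locally Lipschitz objectives (Corollary 3.1).

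Our existence proof combines Carathéodory's theorem with a zero of a vector field. This mechanism comes from voting theory, where it was used by Schofield [12, 13]; see Greenberg [4] for the convex case. The converse needs more than a vector field without zeros, since the field must be realized by objective functions. Our construction is an instance of Gromov's convex integration [5], for which we give a direct proof.

## 2. Hartley Constants and the Geometry of the Ordering Cone

Norms are Euclidean, $\tau$ denotes transposition, $\operatorname{co}A$ is the convex hull of $A$, and $\rho(y,A)$ is the distance from $y$ to $A$. The closed unit ball and the unit sphere of $\mathbb R^s$ are $B$ and $S$. Throughout, $s\geqslant2$ and $D\neq\{0\}$ is a closed convex pointed cone in $\mathbb R^s$, with dual cone $D^+=\{\zeta:\zeta^\tau d\geqslant0\ \ \forall d\in D\}$.

For $f:\mathbb R^n\to\mathbb R^s$ and a nonempty set $Q\subset\mathbb R^n$ we study the problem (P):

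$$\text{minimize } f(x)\quad\text{subject to } x\in Q.$$

A point $x_0\in Q$ is *efficient* if $f(x)-f(x_0)\notin-D\setminus\{0\}$ for all $x\in Q$. As in [9], a number $M>0$ is a *Hartley constant* at $x_0$ if $x_0$ is efficient and the following holds. Whenever $x\in Q$, $v=f(x)-f(x_0)$, $\zeta\in D^+\cap S$ and $\zeta^\tau v<0$, there is $\tilde\zeta\in D^+\cap S$ with

$$\tilde\zeta^\tau v>0,\qquad -\zeta^\tau v\leqslant M\tilde\zeta^\tau v. \tag{2.1}$$

Let $H(x_0)$ be the set of these constants. The point $x_0$ is *Hartley properly efficient* if $H(x_0)\neq\emptyset$. We put $q(x_0)=\inf H(x_0)$, with $\inf\emptyset=+\infty$.

By [9, (2.5)],

$$\sigma(v):=\rho(v,-D)=\max_{\zeta\in D^+\cap B}\zeta^\tau v. \tag{2.2}$$

The function $\sigma$ is nonnegative and sublinear, and it vanishes exactly on $-D$. Define $\Lambda(0)=0$ and

$$\Lambda(v)=\frac{\sigma(-v)}{\sigma(v)}=\frac{\rho(v,D)}{\rho(v,-D)},\qquad v\neq0.$$

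Since $D$ is pointed, $\Lambda$ is a continuous map from $\mathbb R^s\setminus\{0\}$ to $[0,+\infty]$. For $M\geqslant0$ the set

$$W_M=\{v:\Lambda(v)>M\}=\{v:\sigma(-v)>M\sigma(v)\}$$

is open and invariant under multiplication by positive numbers. As $\sigma(v-d)\leqslant\sigma(v)$ for all $v$ and all $d\in D$, we have

$$0\notin W_M,\qquad -D\setminus\{0\}\subset W_M,\qquad W_M-D\subset W_M. \tag{2.3}$$

The next lemma is a quantitative form of the second part of [9, Theorem 2.2].

**LEMMA 2.1.** *A number $M>0$ belongs to $H(x_0)$ if and only if $f(Q)-f(x_0)$ does not meet $W_M$. Hence*

$$q(x_0)=\sup_{x\in Q}\Lambda(f(x)-f(x_0)).$$

*Proof.* Let $v=f(x)-f(x_0)$. If $\sigma(-v)=0$, the requirement (2.1) is vacuous. Otherwise, by (2.2), it is equivalent to $\sigma(-v)\leqslant M\sigma(v)$. In both cases it holds exactly when $v\notin W_M$. If this is so for all $x\in Q$, then $x_0$ is efficient by (2.3). □

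**DEFINITION 2.1.** For an integer $k\geqslant1$ let

$$\kappa_k=\kappa_k(D)=\sup\Big\{\min_{0\leqslant i\leqslant k}\Lambda(v_i):\ v_0+v_1+\cdots+v_k=0\Big\}.$$

A vector of $W_M$ is the sum of its two halves. Therefore

$$M<\kappa_k\iff 0\text{ is a nonempty sum of at most }k+1\text{ vectors of }W_M. \tag{2.4}$$

In particular, $\kappa_k$ is nondecreasing in $k$.

**LEMMA 2.2.**

1. *$1\leqslant\kappa_k\leqslant k$ for all $k$.*
2. *There is $\zeta\in\mathbb R^s$ such that $\Lambda(v)\leqslant\kappa_{s-1}$ whenever $\zeta^\tau v\geqslant0$.*
3. *$\kappa_k=\kappa_{s-1}$ for $k\geqslant s-1$.*

*Proof.* On the connected set $S$ the function $\Lambda$ takes the values $0$ and $+\infty$. Thus $\Lambda(v)=\Lambda(-v)=1$ for some $v$, and $\kappa_1\geqslant1$. If $v_0+\cdots+v_k=0$ and $\sigma(v_i)$ is the largest of the numbers $\sigma(v_j)$, then

$$\sigma(-v_i)\leqslant\sum_{j\neq i}\sigma(v_j)\leqslant k\sigma(v_i).$$

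This proves the first part.

Let $M=\kappa_{s-1}$ and suppose that $0\in\operatorname{co}W_M$. This convex hull is an open cone, so it equals $\mathbb R^s$. Fix $d\in D\setminus\{0\}$. Carathéodory's theorem for cones gives $d=v_1+\cdots+v_r$ with $r\leqslant s$ and $v_i\in W_M$. Since $v_1-d\in W_M$, this contradicts (2.4). Hence $0\notin\operatorname{co}W_M$, and separation gives $\zeta$ with $\zeta^\tau v<0$ on $W_M$. This is the second part.

Among vectors with sum zero, at least one satisfies $\zeta^\tau v\geqslant0$. Thus $\kappa_k\leqslant\kappa_{s-1}$ for every $k$, which proves the third part. □

The inequality $\kappa_k\leqslant k$ is an analogue of the classical bound for Minkowski's measure of asymmetry [6]. We now improve it for acute cones, using the computation behind Jung's theorem on the sphere (see [2]). For $-1/k<\gamma\leqslant1$ put

$$\beta=\beta(k,\gamma)=\sqrt{\frac{k}{1+(k-1)\gamma}}\geqslant1.$$

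**THEOREM 2.1.**

1. *If $0\leqslant\gamma\leqslant1$ and $u^\tau u'\geqslant\gamma$ for all $u,u'\in D\cap S$, then $\kappa_k(D)\leqslant\beta(k,\gamma)$.*
2. *If $-1/k<\gamma<1$ and $D$ is generated by unit vectors $u_0,\ldots,u_k$ with $u_i^\tau u_j=\gamma$ for $i\neq j$, then $\kappa_k(D)\geqslant\beta(k,\gamma)$.*

*Consequently, for $k\leqslant s-1$, the bound in the first part is attained for each $\gamma\in[0,1]$, and the supremum of $\kappa_k(D)$ over all cones $D$ is $k$.*

*Proof.* (i) *Upper bound.* Let $v_0+\cdots+v_k=0$. Choose $u_i\in D\cap S$ so that the point of $-D$ nearest to $v_i$ lies in $-\mathbb R_+u_i$. The convex cone $K$ generated by $u_0,\ldots,u_k$ satisfies

$$\rho(v_i,-K)=\rho(v_i,-D),\qquad\rho(v_i,K)\geqslant\rho(v_i,D).$$

Let $z$ be the point of least norm in $\operatorname{co}\{u_0,\ldots,u_k\}$, and let $a=\|z\|$. Then $a>0$ by pointedness, and $z^\tau u_i\geqslant a^2$ for all $i$. Since $z^\tau v_i\geqslant0$ for some $i$, it suffices to prove

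$$\rho(v,K)\leqslant\beta\rho(v,-K)\quad\text{whenever } z^\tau v\geqslant0. \tag{2.5}$$

Adding a nonnegative multiple of $z\in K$ to $v$ does not increase the left side and does not decrease the right side. A component of $v$ orthogonal to $E=\operatorname{span}K$ adds the same amount to both squared distances. We may therefore assume that $v\in E$, $z^\tau v=0$ and $\|v\|=1$.

Every $y\in K$ satisfies $z^\tau y\geqslant a^2\|y\|$, and hence $|v^\tau y|\leqslant\sqrt{1-a^2}\,\|y\|$. It follows that $\|v+y\|^2\geqslant a^2$, so

$$\rho(v,-K)\geqslant a. \tag{2.6}$$

We claim that, for some $t\geqslant0$, the vector $w=z+tv$ is a convex combination of at most $k$ of the $u_i$. If $z$ is such a combination, take $t=0$. Otherwise the $u_i$ are affinely independent by Carathéodory's theorem, and $z$ lies in the relative interior of their simplex. Then $z^\tau u_i=a^2$ for all $i$, and the affine hull of the simplex is $\{y\in E:z^\tau y=a^2\}$. The ray $z+\mathbb R_+v$ lies in this hull and meets a facet. This proves the claim.

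If $\mu_i$ are the coefficients of $w$, then

$$\|w\|^2\geqslant\gamma+(1-\gamma)\sum_i\mu_i^2\geqslant\gamma+\frac{1-\gamma}{k}=\beta^{-2}.$$

Since $\|w\|^2=a^2+t^2$ and $v^\tau w=t\geqslant0$, we get

$$\rho(v,K)^2\leqslant\rho(v,\mathbb R_+w)^2=\frac{a^2}{\|w\|^2}\leqslant\beta^2a^2.$$

Together with (2.6) this proves (2.5).

(ii) *Lower bound.* Put $z=(k+1)^{-1}\sum_ju_j$, $a=\|z\|>0$ and $v_i=z-u_i$. The $v_i$ are nonzero and orthogonal to $z$, and their sum is zero. Projection onto the ray $-\mathbb R_+u_i$ gives $\rho(v_i,-D)\leqslant a\|v_i\|$.

The vector $w=z+v_i/k=k^{-1}\sum_{j\neq i}u_j$ has norm $1/\beta$. Let $r$ be the component of $v_i$ orthogonal to $w$, so that $\|r\|=\beta a\|v_i\|$. The numbers $r^\tau u_j$, $j\neq i$, are equal and have mean $r^\tau w=0$. Also, $u_i=w-(1+1/k)v_i$ gives $r^\tau u_i\leqslant0$. Thus $r^\tau(v_i-y)\geqslant\|r\|^2$ for all $y\in D$. Hence $\rho(v_i,D)\geqslant\|r\|$ and $\Lambda(v_i)\geqslant\beta$.

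(iii) *Sharpness.* The cones of the second part exist and are pointed for $k\leqslant s-1$, because the prescribed Gram matrix is positive definite. For $\gamma\geqslant0$ they satisfy the hypothesis of the first part, since the coefficients of a unit vector of $D$ have sum at least one. For $\gamma=1$ take a ray. Finally, $\beta(k,\gamma)\to k$ as $\gamma\downarrow-1/k$. □

**COROLLARY 2.1.** $\kappa_k(\mathbb R^s_+)=\sqrt{\min\{k,s-1\}}$.

*Proof.* We may assume that $k\leqslant s-1$. Theorem 2.1 with $\gamma=0$ gives the upper bound. For the lower bound, take the $k+1$ vectors obtained by permuting the first $k+1$ entries of $(-k,1,\ldots,1,0,\ldots,0)^\tau$, where $1$ occurs $k$ times. Their sum is zero, and each has $\Lambda=k/\sqrt k$. □

## 3. Existence of Points with Small Local Hartley Constants

In the rest of the paper

$$Q=\{x\in\mathbb R^n:\ g^j(x)\leqslant0,\ j=1,\ldots,p,\quad h^l(x)=0,\ l=1,\ldots,m\},$$

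where $g^j$ and $h^l$ are smooth, that is, of class $C^\infty$. Either family may be empty. Let $J(x)=\{j:g^j(x)=0\}$. We call $\eta\in\mathbb R^n$ *inward* at $x\in Q$ if $h'(x)\eta=0$ and $\nabla g^j(x)^\tau\eta<0$ for all $j\in J(x)$. The following assumption is in force in Sections 3–5.

**(A)** *The set $Q$ is nonempty, compact and connected, and $k:=n-m\geqslant1$. At every $x\in Q$ the matrix $h'(x)$ has rank $m$ and an inward vector exists.*

The last sentence is the Mangasarian–Fromovitz condition. It is condition (CQ) of [9] for smooth data without an abstract set constraint.

The set $V=\{x:h(x)=0,\ \operatorname{rank}h'(x)=m\}$ is a $k$-dimensional manifold containing $Q$, with tangent spaces $T_xV=\ker h'(x)$. The cone

$$T(x)=\{\eta\in T_xV:\nabla g^j(x)^\tau\eta\leqslant0,\ j\in J(x)\}$$

is the closure of the convex set of inward vectors. It coincides with both the contingent cone and the Clarke tangent cone of $Q$ at $x$ (see [11, Chapter 6]).

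For $f$ of class $C^1$ define

$$q_{\rm loc}(x_0)=\inf_U\sup_{x\in Q\cap U}\Lambda(f(x)-f(x_0)),\qquad q_{\rm lin}(x_0)=\sup_{\eta\in T(x_0)}\Lambda(f'(x_0)\eta),$$

where $U$ ranges over the neighbourhoods of $x_0$. By Lemma 2.1, $q_{\rm loc}(x_0)$ is the infimum of the *local Hartley constants*, meaning the Hartley constants at $x_0$ of the restrictions of (P) to the sets $Q\cap U$. It is finite exactly when $x_0$ is locally Hartley properly efficient.

We call $f$ *regular* if it is an immersion along $Q$, that is, if $f'(x)$ is injective on $T_xV$ for all $x\in Q$.

**LEMMA 3.1.** *We have $q_{\rm lin}\leqslant q_{\rm loc}\leqslant q$ on $Q$. If $f$ is regular, then $q_{\rm lin}=q_{\rm loc}$.*

*Proof.* The second inequality follows from Lemma 2.1. Suppose that $\eta\in T(x_0)$ and $f'(x_0)\eta\in W_M$. Choose $x_\nu\in Q$ and $t_\nu\downarrow0$ with $(x_\nu-x_0)/t_\nu\to\eta$. Since $W_M$ is an open cone, $f(x_\nu)-f(x_0)\in W_M$ for large $\nu$. Thus $q_{\rm loc}(x_0)\geqslant M$, which proves the first inequality.

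Now let $f$ be regular and $q_{\rm loc}(x_0)>M\geqslant0$. There are $x_\nu\to x_0$ in $Q$ with $f(x_\nu)-f(x_0)\in W_M$. Along a subsequence, $(x_\nu-x_0)/\|x_\nu-x_0\|$ converges to a unit vector $\eta\in T(x_0)$. Then $f'(x_0)\eta\neq0$, and continuity of $\Lambda$ gives $q_{\rm lin}(x_0)\geqslant M$. □

An *inward field* is a smooth compactly supported vector field on $V$ which is inward at every point of $Q$. We write $Y\varphi$ for the derivative of a function $\varphi$ along a field $Y$. Any smooth extension of an inward vector at $x$ to a field on $V$ is inward at all nearby $x'\in Q$, since $J(x')\subset J(x)$. A partition of unity therefore shows that inward fields exist.

We next round off the corners of $Q$. Let $Y$ be an inward field. Its forward flow preserves $Q$. By compactness there is $\varepsilon>0$ such that $Yg^j(x)<0$ whenever $x\in Q$ and $g^j(x)\geqslant-\varepsilon$. Choose a smooth function $\theta$ with $\theta=0$ on $(-\infty,-\varepsilon]$, $\theta'>0$ on $(-\varepsilon,+\infty)$ and $\theta(0)=2$. Put

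$$G=\sum_{j=1}^p\theta\circ g^j,\qquad N=\{x\in V:G(x)\leqslant1\}. \tag{3.1}$$

All $g^j$ are negative on $N$, and $YG<0$ on the compact set $Q\cap\{G\geqslant1\}$. Hence $N\subset Q$ is a compact smooth manifold with possibly empty boundary, along which $Y$ points strictly inward. Each orbit starting in $Q$ reaches $N$, and the first hitting time is continuous by transversality. Thus $N$ is a deformation retract of $Q$. In particular, $N$ is connected and $\chi(N)=\chi(Q)$.

We use two classical theorems.

- *Poincaré–Hopf* [10, §6]. If a field on a compact $k$-manifold $N$ points strictly inward along the boundary and has finitely many zeros, then their indices have sum $(-1)^k\chi(N)$.
- *Hopf's extension theorem* [7, Chapter 3, §6]. A map of degree zero from the boundary of a compact connected oriented $k$-manifold, $k\geqslant2$, to the $(k-1)$-sphere extends over the manifold.

**LEMMA 3.2.**

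1. *An inward field without zeros in $Q$ exists if and only if $\chi(Q)=0$.*
2. *If $k\geqslant2$, there is an inward field with finitely many zeros in $Q$, near each of which it equals $(\pm y_1,y_2,\ldots,y_k)$ in suitable coordinates $y$ centred at that zero.*

*Proof.* For necessity in the first part, construct $N$ from the given field and apply the Poincaré–Hopf theorem.

For the other assertions, start with any inward field $Y$. It has no zeros in $Q\cap\{G\geqslant1\}$, and changes in the interior of $N$ leave it inward. If $k=1$ and $\chi(Q)=0$, then $Q=N$ is a circle and the assertion is clear.

Let $k\geqslant2$. After a small perturbation, $Y$ has finitely many zeros in $N$. The interior of $N$ is connected, so these zeros can be enclosed in one coordinate ball in that interior. On the boundary of the ball, $Y$ has degree $c=(-1)^k\chi(Q)$. Choose $|c|$ disjoint smaller balls inside it. On each, prescribe the field $(\pm y_1,y_2,\ldots,y_k)$, with the sign of $c$. Hopf's extension theorem, followed by smoothing, fills the remaining region without zeros. The resulting field has exactly $|c|$ zeros in $Q$. □

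**THEOREM 3.1.** *Let $f$ be of class $C^1$.*

1. *There is $x_0\in Q$ with $q(x_0)\leqslant\kappa_{s-1}$.*
2. *If $\chi(Q)\neq0$, there is $x_0\in Q$ with $q_{\rm lin}(x_0)\leqslant\kappa_k$.*

*Proof.* For the first part, minimize $\zeta^\tau f$ on $Q$, where $\zeta$ is given by Lemma 2.2, and apply Lemma 2.1.

Suppose that the second part fails, and put $M=\kappa_k$. At each $x\in Q$ there is $\eta\in T(x)$ with $f'(x)\eta\in W_M$. Since $W_M$ is open, $\eta$ can be taken inward. A smooth extension of $\eta$ keeps both properties at nearby points of $Q$. A partition of unity now gives an inward field $Y$ with

$$Y(x)\in\operatorname{co}\{\eta\in T_xV:f'(x)\eta\in W_M\},\qquad x\in Q.$$

By Lemma 3.2, $Y(x)=0$ for some $x\in Q$. Carathéodory's theorem in the $k$-dimensional space $T_xV$ gives a relation $\sum_i\lambda_i\eta_i=0$ with at most $k+1$ terms, where $\lambda_i>0$ and $f'(x)\eta_i\in W_M$. Applying $f'(x)$ and using (2.4), we obtain $M<\kappa_k$, a contradiction. □

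Near invexity makes this conclusion global and permits nonsmooth objectives. By [9, Theorem 4.1], a locally Lipschitz map $f$ is *nearly invex* on $Q$ at $x_0$ if and only if

$$f(Q)-f(x_0)\subset\overline{AT(x_0)+\mathbb R^s_+} \tag{3.2}$$

for every matrix $A$ whose $i$th row belongs to the Clarke subdifferential $\partial f^i(x_0)$, $i=1,\ldots,s$.

**COROLLARY 3.1.** *Let $D=\mathbb R^s_+$ and $\chi(Q)\neq0$. If $f$ is locally Lipschitz and nearly invex on $Q$ at every point of $Q$, then* (P) *has a Hartley properly efficient point with Hartley constant $\sqrt k$.*

*Proof.* Put $M=\sqrt k$, and let $f_\nu$ be mollifications of $f$ with radii tending to zero. By Theorem 3.1 and Corollary 2.1, there are $x_\nu\in Q$ such that $f_\nu'(x_\nu)T(x_\nu)$ does not meet $W_M$. Along a subsequence, $x_\nu\to x_0$ and $f'_\nu(x_\nu)\to A$. The gradients of $f^i_\nu$ are averages of gradients of $f^i$. Since $\partial f^i$ is convex-valued and upper semicontinuous [1], the $i$th row of $A$ belongs to $\partial f^i(x_0)$.

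Every inward vector at $x_0$ is a limit of vectors of $T(x_\nu)$. As $W_M$ is open, it follows that $AT(x_0)$ does not meet $W_M$. The complement of $W_M$ is closed and, by (2.3), stable under addition of elements of $D$. By (3.2) it contains $f(Q)-f(x_0)$. Lemma 2.1 completes the proof. □

## 4. Construction of Problems with Large Hartley Constants

Let $\mathcal F$ be the space of smooth maps $\mathbb R^n\to\mathbb R^s$, with the topology of uniform convergence of $f$ and $f'$ on $Q$. Every smooth map on $V$ agrees near $Q$ with the restriction of an element of $\mathcal F$. It is therefore enough to construct objectives on $V$.

The following lemma provides functions which decrease along a flow at a prescribed rate, except on pairwise disjoint sets.

**LEMMA 4.1.** *Let $X$ be a smooth compactly supported field on $V$. Let $b\geqslant0$ be a smooth function with compact support containing no zero of $X$. Then there are smooth functions $\psi_i$ and $a_i\geqslant0$, $i=1,\ldots,s$, such that*

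$$X\psi_i=a_i-b,$$

*the supports of the $a_i$ are pairwise disjoint, and the $\psi_i$ vanish near every zero of $X$.*

*Proof.* Let $\Phi_t$ be the flow of $X$ and let $C$ be the support of $b$. By a *wall* we mean a finite union of compact smooth $(k-1)$-dimensional discs transversal to $X$. For $k=1$ these discs are points.

We construct pairwise disjoint walls $\Gamma_1,\ldots,\Gamma_s$, each meeting the orbit of every point of $C$. Suppose that $\Gamma_1,\ldots,\Gamma_{i-1}$ have been chosen, and let $x\in C$. By transversality, $\Phi_t(x)$ lies outside these walls for small $t>0$. Choose a small transversal disc centred at such a point and disjoint from the earlier walls. The points whose orbits meet this disc form a neighbourhood of $x$. Finitely many of these neighbourhoods cover $C$, and the corresponding discs form $\Gamma_i$.

Choose pairwise disjoint open sets $U_i\supset\Gamma_i$, and fix $i$. The open sets $\Phi_t(U_i)$, $t\in\mathbb R$, cover $C$. A partition of unity gives a finite decomposition $b=\sum_\nu b_\nu$, where $b_\nu\geqslant0$ is smooth and has compact support in $C\cap\Phi_{t_\nu}(U_i)$. Put

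$$a_i=\sum_\nu b_\nu\circ\Phi_{t_\nu},\qquad\psi_i=\sum_\nu\int_0^{t_\nu}b_\nu\circ\Phi_t\,dt.$$

The support of $a_i$ lies in $U_i$. The identity $X(b_\nu\circ\Phi_t)=\frac{d}{dt}(b_\nu\circ\Phi_t)$ gives $X\psi_i=a_i-b$. Finally, $\psi_i$ is supported in the union of the sets $\Phi_t(C)$ with $|t|\leqslant\max_\nu|t_\nu|$. This union is compact and contains no zero of $X$. □

**THEOREM 4.1.** *Let $0\leqslant M<\kappa_{s-1}$.*

1. *If $\chi(Q)=0$, there is $f\in\mathcal F$ with $q_{\rm lin}(x)>M$ for all $x\in Q$.*
2. *If $k\geqslant2$, then, whatever the value of $\chi(Q)$, there is $f\in\mathcal F$ with $q_{\rm loc}(x)>M$ for all $x\in Q$.*

*Proof.* There are $s$ vectors in $W_M$ with sum zero. Since $W_M$ is open, we may add a small nonzero element of $D$ to one of them. Thus

$$v_1+\cdots+v_s=d,\qquad v_i\in W_M,\quad d\in D\setminus\{0\}. \tag{4.1}$$

Let $X$ be the inward field given by the corresponding part of Lemma 3.2, and let $Z$ be its zero set in $Q$. In the first case $Z=\emptyset$, and we put $\varphi=0$. In the second case, choose a smooth function $\varphi$ which equals $\pm y_1^2+y_2^2+\cdots+y_k^2$ near each point of $Z$, with the same sign as in $X$. Then $X\varphi=2\|y\|^2$ near these points.

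In both cases the set $\{x\in Q\setminus Z:X\varphi(x)\leqslant0\}$ is compact and contains no zero of $X$. We can therefore choose $b$ as in Lemma 4.1 with $X\varphi+b>0$ on $Q\setminus Z$. Using the functions of that lemma, define

$$f=-\varphi d+\sum_{i=1}^s\psi_iv_i.$$

By (4.1),

$$f'(x)X(x)=-\big(X\varphi(x)+b(x)\big)d+\sum_{i=1}^sa_i(x)v_i.$$

At most one of the numbers $a_i(x)$ is nonzero. For $x\in Q\setminus Z$ the right side therefore belongs to $W_M$, by (2.3). Since $X(x)\in T(x)$, we obtain $q_{\rm loc}(x)\geqslant q_{\rm lin}(x)>M$ on $Q\setminus Z$. In particular, the first part is proved.

At a point $z\in Z$ no inequality constraint is active, and $f=-\varphi d$ near $z$. Along the $y_2$-axis we have $f(x)-f(z)=-y_2^2d$. Hence $q_{\rm loc}(z)=+\infty$, which completes the proof of the second part. □

The value $\kappa_k$ can be approached on every feasible set.

**THEOREM 4.2.** *If $0\leqslant M<\kappa_k$, there is $f\in\mathcal F$ with $q_{\rm lin}(x)>M$ for all $x\in Q$.*

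*Proof.* Choose $v_0,\ldots,v_k\in W_M$ with sum zero, and $d\in D\setminus\{0\}$. Let $e_1,\ldots,e_k$ be a basis of $\mathbb R^k$, and put $e_0=-e_1-\cdots-e_k$. There is a linear map $L:\mathbb R^k\to\mathbb R^s$ with $Le_i=v_i$ for $i=0,\ldots,k$.

Take an inward field $Y$ and the function $G$ of (3.1). For almost every linear function $\ell$, the restriction $\varphi$ of $\ell-G$ to $V$ has only nondegenerate critical points [7, Chapter 1, §7]. Choose such an $\ell$ so small that $Y\varphi>0$ on $Q\cap\{G\geqslant1\}$. The critical points of $\varphi$ in $Q$ then form a finite subset $Z$ of $\{G<1\}$.

Choose a smooth map $\omega:V\to\mathbb R^k$ whose derivative is invertible on an open neighbourhood $U\subset V\cap\{G<1\}$ of $Z$. For $c>0$ put

$$f=-c\varphi d+L\omega.$$

If $x\in U$, the vectors $\eta_i=\omega'(x)^{-1}e_i$ belong to $T_xV=T(x)$ and have sum zero. One of them satisfies $\varphi'(x)\eta_i\geqslant0$, and then

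$$f'(x)\eta_i\in v_i-D\subset W_M.$$

For $x\in Q\setminus U$, let $\eta(x)=Y(x)$ if $G(x)\geqslant1$, and let $\eta(x)$ be the gradient of $\varphi$ on $V$ otherwise. Then $\eta(x)\in T(x)$. By compactness, $\eta(x)$ is bounded and $\varphi'(x)\eta(x)$ has a positive lower bound on $Q\setminus U$. Consequently

$$\frac{f'(x)\eta(x)}{c\,\varphi'(x)\eta(x)}\to-d\qquad(c\to+\infty)$$

uniformly on $Q\setminus U$. Since $-d$ belongs to the open cone $W_M$, every sufficiently large $c$ gives the required map. □

## 5. The Best Local Hartley Constant in Smooth Vector Optimization Problems

We can now answer the question of the Introduction. Put

$$M^*=\begin{cases}\kappa_k(D)&\text{if }\chi(Q)\neq0,\\ \kappa_{s-1}(D)&\text{if }\chi(Q)=0.\end{cases}$$

**THEOREM 5.1.** *Let* (A) *hold.*

1. *For every regular $f$ there is a locally Hartley properly efficient point $x_0\in Q$ with $q_{\rm loc}(x_0)\leqslant M^*$.*
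2. *For every $M\in[0,M^*)$ there is a nonempty open set of maps $f\in\mathcal F$ for which $q_{\rm loc}(x)>M$ at all $x\in Q$.*
3. *If $s\geqslant2k$, the regular maps form an open dense subset of $\mathcal F$, and*

$$\sup_{f\in\mathcal F\ \mathrm{regular}}\ \inf_{x\in Q}q_{\rm loc}(x)=M^*. \tag{5.1}$$

*The supremum in* (5.1) *is unchanged if only regular polynomial maps are admitted.*

*Proof.* The first part follows from Theorem 3.1 and Lemma 3.1.

Let $0\leqslant M<M^*$, and let $\mathcal O_M$ be the set of $f\in\mathcal F$ with $q_{\rm lin}>M$ on $Q$. It is nonempty by Theorems 4.1 and 4.2. Let $f\in\mathcal O_M$. As in the proof of Theorem 3.1, $Q$ is covered by finitely many compact subsets, each carrying a continuous field $\eta$ of inward vectors with $f'(x)\eta(x)\in W_M$. These inclusions persist under small uniform changes of $f'$. Hence $\mathcal O_M$ is open, and Lemma 3.1 gives the second part.

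Regularity is an open condition because $Q$ is compact. For density we use Whitney's dimension count. Given $f\in\mathcal F$, consider the triples $(x,\eta,A)$ in which $x\in V$, $\eta\in T_xV$ is a unit vector, and $A$ is an $s\times n$ matrix with $A\eta=-f'(x)\eta$. They form a manifold of dimension $(2k-1)+(sn-s)$, which is less than $sn$ when $s\geqslant2k$. Its projection to the space of matrices has measure zero. Thus $x\mapsto f(x)+Ax$ is regular for almost every $A$.

Polynomial maps are dense in $\mathcal F$ by the $C^1$ Weierstrass theorem. Hence regular polynomial maps are dense, and each $\mathcal O_M$ contains one. Together with the first part, this proves the remaining assertions. □

**COROLLARY 5.1.** *Let* (A) *hold, $D=\mathbb R^s_+$ and $s\geqslant2k$. The value of* (5.1) *is $\sqrt k$ if $\chi(Q)\neq0$ and $\sqrt{s-1}$ if $\chi(Q)=0$.*

*Proof.* Combine Theorem 5.1 and Corollary 2.1. □

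**EXAMPLE 5.1.** Let $D=\mathbb R^s_+$, $n\geqslant2$ and $s\geqslant2n-2$, and let the only constraint be $\|x\|^2=1$. Then $k=n-1$ and $\chi(Q)=1+(-1)^{n-1}$. The best local bound is $\sqrt{n-1}$ if the number of variables is odd, and $\sqrt{s-1}$ if it is even.

The next theorem shows that both locality and regularity are needed in (5.1).

**THEOREM 5.2.** *Let* (A) *hold, with any value of $\chi(Q)$.*

1. *If $s\geqslant2k$, then $\displaystyle\sup_{f\in\mathcal F\ \mathrm{regular}}\ \inf_{x\in Q}q(x)=\kappa_{s-1}$.*
2. *If $k\geqslant2$, then $\displaystyle\sup_{f\in\mathcal F}\ \inf_{x\in Q}q_{\rm loc}(x)=\kappa_{s-1}$.*

*Proof.* Both upper bounds follow from Theorem 3.1 and Lemma 3.1. The second lower bound is contained in Theorem 4.1.

For the first, let $0\leqslant M<\kappa_{s-1}$ and choose $v_1,\ldots,v_s\in W_M$ with sum zero. Let $\Pi$ be a closed polygon with these consecutive edge vectors. For each $y\in\Pi$, the next vertex $y'$ satisfies $y'-y\in W_M$. Some linear function maps $Q$ onto a nondegenerate interval, so there is a continuous map $f_0$ with $f_0(Q)=\Pi$. For this map, every $x\in Q$ admits $x'\in Q$ with $f_0(x')-f_0(x)\in W_M$.

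By compactness of $Q$ and openness of $W_M$, this property persists under small uniform perturbations. It therefore holds for some regular polynomial map. For that map $q>M$ on $Q$, by Lemma 2.1. □

**REMARK 5.1.** For every $s\geqslant2$, Theorems 3.1, 4.1 and 4.2 give $\sup_{f\in\mathcal F}\inf_{x\in Q}q_{\rm lin}(x)=M^*$. The least bound for $\inf_Qq_{\rm loc}$ valid on an open dense subset of $\mathcal F$ is also $M^*$ if $s\geqslant2k$, if $s\leqslant k+1$, or if $\chi(Q)=0$. In the last two cases this follows from $M^*=\kappa_{s-1}$. In the remaining case, $\chi(Q)\neq0$ and $k+1<s<2k$, we have shown only that this generic bound lies between $\kappa_k$ and $\kappa_{s-1}$.

**REMARK 5.2.** Once Lemma 2.1 is available, the proofs of Theorems 5.1 and 5.2 use only that $\sigma$ is nonnegative and sublinear with zero set $-D$. For $\sigma(v)=\max\{v^1,\ldots,v^s,0\}$, Lemma 2.1 holds with Geoffrion constants in place of Hartley constants. Lemma 2.2 and the vectors in the proof of Corollary 2.1 then give $\kappa_k=\min\{k,s-1\}$. Under the assumptions of Corollary 5.1, the best local Geoffrion bound is therefore $k$ if $\chi(Q)\neq0$ and $s-1$ if $\chi(Q)=0$.
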